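\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bk}{\bar\kappa}

\title{\bf Sparse Iterates and the Oracle Rate of SDCA\\ in Statistical Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qu and Xu proved that stochastic dual coordinate ascent (SDCA) converges linearly under restricted strong convexity, up to a statistical tolerance. Their rate depends on the smoothness of the losses in the whole space, which typically grows linearly with the dimension. We show that a pathwise, accelerated form of SDCA keeps every iterate $k$-sparse with probability one, where $k$ is of the order of the worst-case support size of the estimator. It needs $O((n+\sqrt{n\bar L/\kappa})\log(1/\epsilon))$ sample gradients, where $\kappa$ is the restricted curvature and $\bar L$ measures smoothness \emph{along sparse directions only}. No other factor depending on the dimension appears, not even a logarithm. The tolerance vanishes under a sparse eigenvalue condition. For column normalized generalized linear models with enough samples, $\bar L$ can be replaced by $k$, as if the support were known. The results cover Lasso, group Lasso, nuclear norm regularization, SCAD and corrected Lasso.
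\end{abstract}

\section{Introduction}

SDCA reads one sample per iteration and converges linearly on strongly convex problems \cite{SZ13,SZ16}. We study it on the regularized M-estimator
\begin{equation}\label{erm}
\min_{w\in\Omega}\ F(w):=f(w)+\lambda g(w),\qquad f=\frac1n\sum_{i=1}^nf_i,
\end{equation}
in dimension $p\gg n$, where strong convexity fails. Qu and Xu \cite{QX} showed that restricted strong convexity (RSC) is an adequate substitute. Building on dual free SDCA \cite{S16}, they obtained the complexity $O((n+\bar L/\kappa)\log(1/\epsilon))$ for every $\epsilon$ above a statistical tolerance. Here $\kappa$ is the restricted curvature and $\bar L$ is the average smoothness constant of the $f_i$. The best later bound we know under such hypotheses is $O((n+\sqrt{nL/\kappa})\log(1/\epsilon))$ for $L$-smooth losses, again up to a tolerance \cite{TGBD}.

Both bounds deteriorate with the dimension. For Lasso with a $\pm1$ design we have $\bar L=p$, so they allow about $p/(n\kappa)$ and $\sqrt{p/(n\kappa)}$ passes over the data per digit of accuracy. An oracle that revealed $k$ coordinates containing the support of the solution would reduce $\bar L$ to $k$. We show that SDCA attains the accelerated rate of this reduced problem without the oracle.

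The difficulty is that a sample gradient is dense and large compared with $\lambda$. SDCA, however, thresholds an average of stored gradients, and this has two consequences.
\begin{enumerate}
\item Every dual point with a good dual value produces a sparse primal point.
\item A step between two sparse primal points increases the dual value, even when its length is chosen from the smoothness along sparse directions.
\end{enumerate}
Each fact supplies the hypothesis of the other, and a continuity argument closes the loop. The argument is deterministic and uses no union bound over coordinates. This is why no factor $\log p$ arises.

To track the dual value we store an affine minorant $\ell_i\le f_i$ for each sample. For a closed strongly convex function $R$ and $\ell=\frac1n\sum_i\ell_i$, put
\[
D(\ell)=\min_w\{\ell(w)+R(w)\},\qquad w(\ell)=\arg\min_w\{\ell(w)+R(w)\}.
\]
Then $D(\ell)\le\min(f+R)$, and the duality gap at $w=w(\ell)$ is $G=f(w)-\ell(w)$.

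\begin{algorithm}[t]
\caption{Dual free SDCA with a relative stopping rule}\label{inner}
\begin{algorithmic}
\STATE {\bf Input:} $R$, affine minorants $\ell_i\le f_i$, constants $L_i\ge0$ with mean $\bar L>0$, and $c\in(0,1]$.
\STATE {\bf Initialization:} $q_i=\frac{L_i+\bar L}{2n\bar L}$, $\ \beta_i=\frac1{4nq_i}$, $\ D_0=D(\ell)$.
\LOOP
\STATE set $w=w(\ell)$;
\STATE with probability $1/n$, compute $G=f(w)-\ell(w)$ and return $(w,\ell_1,\dots,\ell_n)$ if $G\le c\,(D(\ell)-D_0)$;
\STATE draw $i$ from $(q_1,\dots,q_n)$;
\STATE set $\ell_i\leftarrow(1-\beta_i)\ell_i+\beta_i\,[f_i(w)+\ip{\nabla f_i(w)}{\cdot-w}]$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

In Algorithm \ref{inner}, the vectors $-\nabla\ell_i$ follow the update of the pseudo-dual variables in \cite{S16,QX}. For example, if $R(w)=\lambda\|w\|_1+\frac\gamma2\|w-z\|_2^2$, then $w(\ell)$ is obtained by soft thresholding $z-\nabla\ell/\gamma$ at level $\lambda/\gamma$. In \cite{QX} the center $z$ is an extra pseudo-dual variable, updated at random. We move it with momentum, and we lower the regularization level gradually (Algorithm \ref{outer}).

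We make two contributions. 1. For $\ell_1$, group and nuclear norms, Theorem \ref{main} replaces the smoothness constants in the main theorem of \cite{QX} by their restrictions to sparse directions. The rate is accelerated, all iterates are sparse, and no side constraint is required. The tolerance is zero under a sparse eigenvalue condition. 2. We extend this in two directions. For generalized linear models, adaptive sampling gives a rate governed by the column norms of the design (Theorem \ref{glm}). For non-convex problems we obtain linear convergence to the exact global optimum (Theorem \ref{nonconvex}).

\textbf{Related work.} Linear convergence up to statistical precision under RSC is due to \cite{ANW}. It was extended to non-convex problems in \cite{LW15} and to SVRG and SAGA in \cite{QLXa,QLXb}. The stochastic bounds in \cite{QX,TGBD,QLXa,QLXb} all use smoothness in the whole space, and \cite{TGBD} leaves arbitrary accuracy as future work.

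Keeping iterates sparse by a homotopy in $\lambda$ is the idea of Xiao and Zhang \cite{XZ}; see \cite{LX} for acceleration and \cite{WLZ} for non-convex penalties. These methods converge to the exact solution but use full gradients. Our count of active coordinates adapts theirs, which goes back to bounds on the Lasso support \cite{BRT}. Variance reduced hard thresholding \cite{LALHZ} uses restricted smoothness of the summands. It is not accelerated, it stops at the statistical error, and its sparsity level is quadratic in their condition number. Restricting rows to an estimated support was proposed for the Kaczmarz method in \cite{MY}.

Mirror descent is another way to weaken the dependence on $p$; see \cite{JKT,IJLL} for streaming sparse recovery. Its bounds contain $\log p$ and the sup-norms of the samples. They do not need our condition \eqref{kcond}, so the two approaches are not comparable in general.

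The description of SDCA by minorants is that of MISO-Prox \cite{LMH}. Our outer loop is an accelerated proximal point scheme, as in \cite{SZ16,LMH}. Acceleration without extra logarithms is known for globally smooth losses \cite{AZ,CJJS}, and we claim no novelty for it. We include our own analysis of the outer loop because sparsity requires bounds that hold on every run.

\section{Problem setup}

Throughout, each $f_i:\mathbb R^p\to\mathbb R$ is convex and differentiable, $g$ is a norm with dual norm $g^*$, $\lambda>0$, and $\|\cdot\|$ is the Euclidean norm. The feasible set is $\Omega=\{g\le\rho\}$ with $0<\rho\le\infty$. It contains the true parameter $w^*$. We treat convex and non-convex objectives together by writing
\[
F_\nu=f+\nu g-h,\qquad F=F_\lambda .
\]
In the convex case $h=0$, which is \eqref{erm}. We denote by $\hat w$ any global minimizer of $F$ over $\Omega$. An \emph{evaluation} is the computation of one pair $(f_i(w),\nabla f_i(w))$.

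\subsection{Restricted strong convexity}
Write $\Delta f(w_1,w_2)=f(w_1)-f(w_2)-\ip{\nabla f(w_2)}{w_1-w_2}$. The RSC condition with parameters $\kappa>0$ and $\tau\ge0$ is
\[
\Delta f(w_1,w_2)\ge\frac\kappa2\|w_1-w_2\|^2-\tau g^2(w_1-w_2)\qquad\text{for all }w_1,w_2\in\Omega .
\]

\subsection{Assumptions on the convex regularizer and on smoothness}
The norm $g$ is \emph{decomposable} over subspaces $\mathcal A\subseteq\mathcal B$ if $g(u+v)=g(u)+g(v)$ for $u\in\mathcal A$ and $v\in\mathcal B^\perp$ \cite{NRWY}. Subscripts denote orthogonal projections, and $\Psi=\sup\{g(u):u\in\mathcal B,\ \|u\|\le1\}$.

By a \emph{sparsity norm} we mean the $\ell_1$ norm, the $\ell_{1,2}$ norm over disjoint groups, or the nuclear norm. Then $\|w\|_0$ is the number of nonzero coordinates, groups or singular values, and $w$ is \emph{$k$-sparse} if $\|w\|_0\le k$. This count is subadditive, and $g^2(w)\le\|w\|_0\|w\|^2$. If $\|w\|_0\ge k$, let $u$ be the sum of $k$ normalized nonzero components of $w$ (coordinates, groups, or terms of its singular value decomposition). Then
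\begin{equation}\label{test}
\|u\|_0=g(u)=\|u\|^2=k,\qquad \ip{v}{u}=k\quad\text{for all }v\in\partial g(w).
\end{equation}

The next assumption involves the parameters $S,A,\gamma$ of Section \ref{apply} and a universal constant $C_*\ge1$, fixed in Lemma \ref{sparse}.

\begin{assumption}\label{smooth}
One of the following holds.
\begin{enumerate}
\item[(i)] Each $f_i$ is $L_i$-smooth. In this case we put $k=\infty$ and call every vector $k$-sparse.
\item[(ii)] $g$ is a sparsity norm. For all $w$ and all $2k$-sparse $d$,
\[
\Delta f_i(w+d,w)\le\frac{L_i}2\|d\|^2,\qquad \Delta f(w+d,w)\le\frac M2\|d\|^2,
\]
where the integer $k$ satisfies
\begin{equation}\label{kcond}
k\ge C_*S(AM+\gamma).
\end{equation}
\end{enumerate}
\end{assumption}

Case (i) is the hypothesis of \cite{QX}. Case (ii) is the one of main interest here.

\subsection{Assumption on the non-convex regularizer}
\begin{assumption}\label{ncv}
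$g=\|\cdot\|_1$, and $w^*$ is $s$-sparse with $s\ge1$. The function $h$ is differentiable and $\frac\mu2\|\cdot\|^2-h$ is convex, where $\mu\ge0$. For some vector $b$ and all $w$,
\[
\lambda\ge2\|\nabla f(w^*)-b\|_\infty,\qquad \|\nabla h(w)-b\|\le\lambda\sqrt s+\mu\|w-w^*\|.
\]
\end{assumption}

There are two main examples.
\begin{itemize}
\item The separable penalties of \cite{QX,LW15}, including SCAD and MCP. Let $\lambda$ be the slope at $0^+$ and write the penalty as $\sum_j(\lambda|w_j|-\bar h(w_j))$. Then $\frac\mu2t^2-\bar h(t)$ is convex and $|\bar h'(t)|\le\min\{\lambda,\mu|t|\}$. Take $b=0$.
\item Corrected Lasso \cite{LW12} with noise covariance $\mu I$. Here $h=\frac\mu2\|\cdot\|^2$ and $b=\mu w^*$.
\end{itemize}

\subsection{Applying SDCA}\label{apply}
Besides the $L_i$, the method takes a scale $S>0$ and a curvature estimate $\bk>0$. For an $s$-sparse $w^*$ one should think of $S\asymp s/\kappa$ and $\bk\asymp\kappa$. With $\mu=0$ in the convex case, set
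\[
\gamma=\frac{2\bar L}n+2\bk+\frac{2\mu^2}{\bk},\qquad
\theta=\sqrt{\frac{\bk}{2\gamma}},\qquad A=1+\frac\mu\bk,\qquad c=\frac1{800A}.
\]
Thus $\theta\le\frac12$ and $\mu\le\theta\gamma$. Algorithm \ref{inner} is called with
\begin{equation}\label{R}
R(w)=\nu g(w)-h(w)+\frac\gamma2\|w-z\|^2\quad\text{on }\Omega'=\{g\le\rho'\},
\end{equation}
and $R=\infty$ elsewhere, where $\nu\ge\lambda$ and $0<\rho'\le\rho$. This function is strongly convex with modulus $(1-\theta)\gamma\ge\gamma/2\ge\bar L/n$. The radius $\rho'$ is computed by the method. It limits the loss of dual value when $\nu$ is lowered.

\begin{algorithm}[t]
\caption{Pathwise accelerated SDCA}\label{outer}
\begin{algorithmic}
\STATE {\bf Initialization:} $w=0$, $\ \ell_i=$ the tangent of $f_i$ at $0$, $\ \rho'=\rho$, and $\nu=\lambda_0:=\max\{\lambda,\,g^*(\nabla f(0)-\nabla h(0))\}$.
\FOR{stage $=1,2,\dots$}
\STATE set $\rho'\leftarrow\min\{\rho',\,g(w)+70S\nu\}$, and then $\nu\leftarrow\max\{\lambda,\nu/2\}$;
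\STATE set $w^{-1}=w^0=w$; set $T=\lceil24/\theta\rceil$ if $\nu>\lambda$, and $T=\infty$ otherwise;
\FOR{$t=1,\dots,T$}
\STATE set $z^t=w^{t-1}+(1-\theta)^2(w^{t-1}-w^{t-2})$;
\STATE run Algorithm \ref{inner} from the current minorants, with $z=z^t$ in \eqref{R}, to get $w^t$ and new minorants;
\ENDFOR
\STATE set $w=w^T$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical results}

\subsection{Convex $F(w)$}
The statement uses the following quantities. We have not tried to optimize the numerical constants.
\begin{itemize}
\item Approximation error: $a_*=\min\{g(w^*_{\mathcal A^\perp}),\,g(w^*)\}$.
\item Statistical error: $\delta_{stat}=\Psi\|\hat w-w^*\|+a_*$.
\item Tolerance: $\delta=0$ if
\begin{equation}\label{SE}
\Delta f(w_1,w_2)\ge\frac\bk2\|w_1-w_2\|^2\quad\text{for all $k$-sparse }w_1,w_2\in\Omega,
\end{equation}
and $\delta=384\,\tau\delta_{stat}^2$ otherwise.
\end{itemize}

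\begin{theorem}\label{main}
Let $h=0$. Suppose that $f$ satisfies RSC, $g$ is decomposable over $(\mathcal A,\mathcal B)$, $\kappa\ge64\tau\Psi^2$, and $\lambda\ge2g^*(\nabla f(w^*))$. Run Algorithm \ref{outer} with
\[
S\ge\frac{20\Psi^2}\kappa+\frac{2a_*}\lambda,\qquad \bk\le\frac{\kappa}{4(1+10^4\tau S)},
\]
and let Assumption \ref{smooth} hold. Then (a) and (b) hold with probability one.
\begin{enumerate}
\item[(a)] The optimum $\hat w$ and all iterates, including the inner ones, are $k$-sparse.
\item[(b)] In the last stage, for every $t\ge0$,
\[
\max\Big\{F(w^t)-F(\hat w),\ \frac\bk2\|w^t-\hat w\|^2\Big\}\le400S\lambda^2\Big(1-\frac\theta4\Big)^t+5\delta .
\]
\end{enumerate}
For $0<\epsilon\le S\lambda^2$, the expected total number of evaluations until this bound is at most $\epsilon+5\delta$ is
\begin{equation}\label{cost}
O\bigg(\Big(n+\sqrt{n\bar L/\bk}\Big)\log\frac{2S\lambda_0^2}\epsilon\bigg).
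\end{equation}
With probability $1-\eta$, the number is at most \eqref{cost} plus $O(n\log(1/\eta))$. The implied constants are universal.
\end{theorem}

We compare the theorem with what was known.
\begin{enumerate}
\item Theorem 1 of \cite{QX} also assumes $\lambda\gtrsim\tau\rho$. In that case the smallest allowed $S$ has $\tau S=O(1)$, so we may take $\bk\asymp\kappa$. Case (i) therefore applies whenever that theorem does, with a tolerance of no larger order and an accelerated rate. If $w^*\in\mathcal A$, we may take $\bk\asymp\kappa$ for every $\rho$, including $\rho=\infty$.

\item In case (ii), $\bar L$ is a restricted constant. Convexity gives $\Delta f_i\le n\Delta f$, so the best constants satisfy $\bar L\le nM$. For $s$-sparse $w^*$, condition \eqref{kcond} then reads $k\gtrsim sM/\kappa$, as in the analysis of batch homotopy methods. The factor $\sqrt{n\bar L/\kappa}$ is at most the factor $n\sqrt{M/\kappa}$ of the accelerated batch method \cite{LX}. Condition \eqref{SE} holds, for example, if $8k\tau\le\kappa$.

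\item The order of $k$ cannot be reduced. Let $g=\|\cdot\|_1$ and $\rho=\infty$. Let $u,v$ be the normalized indicators of disjoint sets of sizes $s$ and $k'$, and let $w^*$ be a large positive multiple of $u$. The function
\[
f(w)=\tfrac\kappa2\|w-w^*\|^2+\tfrac12\ip{\sqrt\kappa\,u+\sqrt m\,v}{w-w^*}^2
\]
is $\kappa$-strongly convex and $(m+2\kappa)$-smooth. By symmetry $\hat w$ is constant on the second set. If it vanished there, the partial derivatives of $f$ on that set would have modulus $\frac\lambda2\sqrt{ms/(\kappa k')}$. This exceeds $\lambda$ when $k'<ms/(4\kappa)$, so $\|\hat w\|_0\ge k'$.

\item For $n\ge2$ summands that are $L$-smooth and $\kappa$-strongly convex, with $L/\kappa>161n$, every randomized method needs $\Omega(\sqrt{nL/\kappa}\log(1/\epsilon))$ evaluations as $\epsilon\to0$, in sufficiently high dimension \cite[Theorem 8]{WS}. For large $k$, knowing the support would thus not improve the leading factor of \eqref{cost} in the worst case. We claim no optimality when $\bar L/\kappa\ll n$.
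\end{enumerate}

The proof rests on a statement about strongly convex problems.

\begin{proposition}\label{prop}
Let $R$ be closed and $(\bar L/n)$-strongly convex, and let $\Delta f_i(w+d,w)\le\frac{L_i}2\|d\|^2$ for all $w$ and all $2k$-sparse $d$. Suppose that $w(\ell')$ is $k$-sparse for every affine $\ell'\le f$ with $D(\ell')\ge D_0$. Then no step of Algorithm \ref{inner} decreases $D$, so all iterates are $k$-sparse. Each step contracts $\min(f+R)-D(\ell)$ by the factor $1-\frac1{8n}$ in expectation. From any state of the run, the expected number of remaining evaluations is $O(n\log(2/c))$.
\end{proposition}

\subsubsection{Sparse, group sparse and low rank regression}
Let $f_i(w)=\frac12(y_i-\ip{x_i}w)^2$ with independent $x_i\sim N(0,\Sigma)$. Let $g$ be a sparsity norm and $w^*$ be $s$-sparse, $s\ge1$. With $\sigma_{\min}>0$ and $\sigma_{\max}$ the extreme eigenvalues of $\Sigma$, put
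\[
\omega^2=\mathbb E\,g^*(x_i)^2,\qquad \chi=\sigma_{\max}/\sigma_{\min},\qquad n_0=s\omega^2/\sigma_{\min}.
\]
For Lasso with $p\ge2$, $\omega^2=O(\max_j\Sigma_{jj}\log p)$. For $N$ groups of size $m$, $\omega^2=O(\sigma_{\max}(m+\log N))$. For $p_1\times p_2$ matrices, $\omega^2=O(\sigma_{\max}(p_1+p_2))$.

\begin{corollary}\label{gauss}
There are universal $c_1,c_2>0$ such that, if $n\ge c_1n_0$, the following holds with probability at least $1-3e^{-c_2n}$ over the design. For every $\lambda\ge2g^*(\nabla f(w^*))$, Theorem \ref{main} applies with $k=O(\chi s)$, $\bk\asymp\sigma_{\min}$ and $\delta=O(s\omega^2\|\hat w-w^*\|^2/n)$. The cost is
\[
O\bigg(n\Big(1+\sqrt{\chi n_0/n}\Big)\log\frac{2S\lambda_0^2}\epsilon\bigg).
\]
If $n\ge c_1\chi n_0$, then $\delta=0$ and the cost is $O(n\log(2S\lambda_0^2/\epsilon))$. For Lasso, $\delta=0$ also holds when $n\ge c_1\max\{n_0,\chi s\log p\}$.
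\end{corollary}

For Lasso, the sample size required in \cite[Corollary 1]{QX} implies $n\ge c_1n_0$ up to the constant. The orders of the numbers of passes per digit are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
SDCA \cite{QX} & $1+\operatorname{tr}\Sigma/(n\sigma_{\min})$\\
Rest-Katyusha \cite{TGBD} & $1+\sqrt{\operatorname{tr}\Sigma/(n\sigma_{\min})}$\\
Accelerated batch homotopy \cite{LX} & $\sqrt\chi$\\
Corollary \ref{gauss} & $1+\sqrt{\chi n_0/n}$\\
\hline
\end{tabular}
\end{center}
Here $\operatorname{tr}\Sigma/\sigma_{\min}\ge p$. For the nuclear norm, part (a) of Theorem \ref{main} also means that each step needs only the $k$ leading singular triples.

\subsubsection{Extension to generalized linear models}
In Theorem \ref{main}, each $L_i$ is a maximum over supports, and these maxima are then averaged. An oracle would average over one fixed support, which can give a much smaller constant. Adaptive sampling recovers this advantage.

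Let $g=\|\cdot\|_1$ and $f_i(w)=\psi_i(\ip{x_i}w)$, with $\psi_i$ convex and $1$-smooth. This includes Lasso and logistic regression. Suppose that the design is nonzero and column normalized, meaning $\sum_ix_{ij}^2\le n$ for all $j$. Put $K=\frac1n\sum_i\|x_i\|_\infty^2$. At each inner step let $J=\{j:|\gamma z_j-(\nabla\ell)_j|>\frac34\nu\}$, and use
\begin{equation}\label{adaptive}
\begin{split}
q_i&=\frac13\bigg(\frac1n+\frac{\|x_i\|_\infty^2}{nK}+\frac{\|x_{i,J}\|^2}{\sum_l\|x_{l,J}\|^2}\bigg),\\
\beta_i&=\min\bigg\{\frac1{3nq_i},\ \frac{n\nu}{4\|\nabla f_i(w)-\nabla\ell_i\|_\infty}\bigg\}.
\end{split}
\end{equation}
The last term of $q_i$ is read as $1/n$ if its denominator vanishes. It can be sampled by drawing first a column in $J$ and then a row. After $O(np)$ preprocessing this takes $O(p)$ time.

\begin{theorem}\label{glm}
In this setting run Algorithm \ref{outer} with $\bar L:=k$ and the rule \eqref{adaptive}. Assume the hypotheses of Theorem \ref{main} in case (ii), omitting the inequalities that involve the $L_i$. Then (a) and (b) hold with probability one, and the expected cost is
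\[
O\bigg(\Big(1+\sqrt{KS/n}\Big)\Big(n+\sqrt{nk/\bk}\Big)\log\frac{2S\lambda_0^2}\epsilon\bigg).
\]
\end{theorem}

For $n\ge KS$ the leading factor is $n+\sqrt{nk/\bk}$. This is the accelerated rate for a problem with only $k$ normalized columns. It saves up to a factor $\sqrt K$ over the choice $L_i=2k\|x_i\|_\infty^2$ in Theorem \ref{main}, and $K$ can be polynomially large for heavy-tailed covariates.

\subsection{Non-convex $F(w)$}

\begin{theorem}\label{nonconvex}
Suppose that $f$ satisfies RSC, that Assumptions \ref{smooth}(ii) and \ref{ncv} hold, and that $\rho<\infty$ and $\lambda\ge5\tau\rho$. Run Algorithm \ref{outer} with
\[
0<\bk\le(\kappa-\mu-4k\tau)/4,\qquad S\ge5s/\bk .
\]
Then, with probability one, (a) and (b) of Theorem \ref{main} hold for the global optimum $\hat w$ with $\delta=0$. The expected cost of accuracy $\epsilon\le S\lambda^2$ is
\[
O\bigg(\Big(nA+\sqrt{n\bar L/\bk}\Big)\log(2A)\log\frac{2S\lambda_0^2}\epsilon\bigg).
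\]
\end{theorem}

Theorem 2 of \cite{QX} needs $\kappa>2\mu+64s\tau$ and uses a slightly different side constraint. Our condition $\kappa>\mu+4k\tau$ is weaker in $\mu$ and stronger in $\tau$.

\begin{corollary}[SCAD, MCP and corrected Lasso]\label{scad}
In the Gaussian setting above, let $\Sigma$ be the covariance of the observed covariates, and let $\mu\le(1-\varsigma)\sigma_{\min}$ with $\varsigma\in(0,1)$. There are $c_1,c_2>0$, depending only on $\varsigma$, such that for $n\ge c_1\chi n_0$ the following holds with probability at least $1-2e^{-c_2n}$. Whenever Assumption \ref{ncv} holds and $\lambda\ge c_1\rho\omega^2/n$, Theorem \ref{nonconvex} applies with $k=O_\varsigma(\chi s)$ and cost $O_\varsigma(n\log(2S\lambda_0^2/\epsilon))$.
\end{corollary}

For corrected Lasso with Gaussian noise, $\Sigma=\Sigma_x+\mu I$, where $\Sigma_x\succ0$ is the covariance of the clean covariates. Every noise level $\mu$ is therefore covered, as it is for the batch method in \cite{LW12}. Corollary 4 of \cite{QX} requires $\mu<\sigma_{\min}(\Sigma_x)/4$.

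\section{Conclusion and future work}
Dual ascent keeps the primal iterates of SDCA sparse, and sparsity in turn allows long dual steps. As a result, SDCA runs at the rate of a $k$-dimensional problem. Several limitations remain. The method needs $S$, $\bk$ and the smoothness constants as inputs. Condition \eqref{kcond} can fail for all $k\ll p$ on strongly equicorrelated designs, and then our bound is no better than in case (i). Finally, the constants are large and we report no experiments.

\appendix
\section{Proofs}

We first record a directional form of a standard inequality.

\begin{lemma}\label{selfbound}
Let $\psi$ be differentiable and $\ell\le\psi$ affine. If $\Delta\psi(w+td,w)\le\frac L2t^2\|d\|^2$ for all real $t$, then
\[
|\ip{\nabla\psi(w)-\nabla\ell}d|\le\sqrt{2L(\psi(w)-\ell(w))}\,\|d\|.
\]
\end{lemma}
\begin{proof}
The polynomial $\psi(w)-\ell(w)+t\ip{\nabla\psi(w)-\nabla\ell}d+\frac L2t^2\|d\|^2$ is at least $(\psi-\ell)(w+td)\ge0$. Its discriminant is therefore nonpositive.
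\end{proof}

\subsection{Proof of results for convex $F(w)$}\label{convexproof}

We keep $h$, $\mu$, $b$ and $A$ in the formulas so that they also serve for Theorem \ref{nonconvex}. In the convex case $h=0$, $\mu=0$, $b=0$ and $A=1$. Write $(u,v)=\gamma\ip uv$ and $|u|^2=(u,u)$. Then
\[
\theta^2|u|^2=\tfrac\bk2\|u\|^2,\qquad \Delta h(x,w)\le\tfrac\mu2\|x-w\|^2\le\tfrac\theta2|x-w|^2 .
\]

Fix a level $\nu$, a ball $\Omega'$ and an affine $\ell\le f$. Call $(G,r)$ a \emph{certificate} at $w\in\Omega'$ if
\begin{equation}\label{cert}
\ell(x)+\nu g(x)\ge f(w)+\nu g(w)-G+\ip{\nabla h(w)+\gamma r}{x-w}\quad\text{for all }x\in\Omega'.
\end{equation}
Taking $x=w$ shows that $G\ge0$. For $R$ as in \eqref{R}, the optimality condition of $w=w(\ell)$ gives the certificate $G=f(w)-\ell(w)$, $r=z-w$.

For $\nu\ge\lambda$ put $e_\nu(w)=F_\nu(w)-F_\nu(w^*)+S\nu^2$. The analysis uses four properties, stated for $w\in\Omega$.
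\begin{enumerate}
\item[(H1)] $e_\nu(w)\ge\frac1{2A}\Delta f(w,w^*)+\frac\nu{10}g(w-w^*)$.
\item[(H2)] If $e_\nu(w)\le400S\nu^2$, then $\theta^2|w-w^*|^2\le e_\nu(w)$.
\item[(H3)] If $w$ is $k$-sparse and $e_\lambda(w)\le400S\lambda^2$, then $\theta^2|w-\hat w|^2\le F(w)-F(\hat w)+\delta$.
\item[(H4)] If $(G,r)$ is a certificate at a $k$-sparse $w$, and $x\in\Omega'$ is $k$-sparse or equals $w^*$, then $F_\nu(x)\ge F_\nu(w)-AG+(r,x-w)$.
\end{enumerate}
Property (H1) shows that $\hat w$ exists, that $0\le e_\lambda(\hat w)\le S\lambda^2$, and that $g(\hat w-w^*)\le10S\lambda$.

The first lemma says that a good dual value forces sparsity. It is not needed in case (i).

\begin{lemma}\label{sparse}
In the setting of Theorem \ref{main} or \ref{nonconvex}, assume (H1), (H2) and Assumption \ref{smooth}(ii), with $C_*$ large enough. Let $R$ be as in \eqref{R} and let $\ell\le f$ be affine. Suppose that some $x\in\Omega'$ satisfies
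\[
e_\nu(x)\le400S\nu^2,\qquad \max\{|x-z|^2,\ f(x)+R(x)-D(\ell)\}\le2^{14}S\nu^2 .
\]
Put $w=w(\ell)$ and $\xi=\nabla h(w)-\nabla\ell+\gamma(z-w)$. Then $\ip\xi u\le\frac34\nu k$ whenever $\|u\|_0=g(u)=\|u\|^2=k$, and $w$ is $k$-sparse. The optimum $\hat w$ is also $k$-sparse.
\end{lemma}

\begin{proof}
Strong convexity of $\ell+R$ gives
\[
f(x)-\ell(x)+\tfrac14|x-w|^2\le f(x)+R(x)-D(\ell).
\]
Hence $f(x)-\ell(x)$, $|x-w|^2$ and $|z-w|^2$ are all $O(S\nu^2)$. Decompose
\[
\xi=[b-\nabla f(w^*)]+[\nabla f(w^*)-\nabla f(x)]+[\nabla f(x)-\nabla\ell]+[\nabla h(w)-b]+\gamma(z-w),
\]
and take the inner product of each term with $u$.

The first term contributes at most $\nu k/2$. For the second and third, apply Lemma \ref{selfbound} to $f$ at $x$. The minorants are the tangent of $f$ at $w^*$ and $\ell$, respectively. By (H1) the two terms contribute at most
\[
\sqrt{2Mk\,\Delta f(x,w^*)}+\sqrt{2Mk(f(x)-\ell(x))}=O(\nu\sqrt{kSAM}).
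\]
The fifth term has norm $\sqrt\gamma\,|z-w|=O(\nu\sqrt{S\gamma})$. The fourth vanishes in the convex case. Otherwise its norm is at most
\[
\lambda\sqrt s+\theta\sqrt\gamma\,(|w-x|+|x-w^*|)=O(\nu\sqrt{S\gamma}),
\]
by (H2) and $s\le S\bk\le S\gamma$. So $\ip\xi u\le\nu k/2+C\nu\sqrt{kS(AM+\gamma)}$ for a universal $C\ge1$. The first claim follows with $C_*=16C^2$.

The normal cone of $\Omega'$ at $w$ is contained in $\mathbb R_+\partial g(w)$. Optimality of $w$ thus gives $\xi\in\nu'\partial g(w)$ for some $\nu'\ge\nu$. If $\|w\|_0\ge k$, the vector $u$ in \eqref{test} has $\ip\xi u\ge\nu k$, a contradiction.

For the last claim take $\nu=\lambda$, $\Omega'=\Omega$, $x=z=\hat w$, and let $\ell$ be the tangent of $f$ at $\hat w$. First order optimality of $\hat w$ gives $w(\ell)=\hat w$ and $f(x)+R(x)=D(\ell)$.
\end{proof}

The next lemma is a version of the usual cone argument \cite{NRWY,ANW}.

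\begin{lemma}\label{growth}
The hypotheses of Theorem \ref{main} imply (H1)--(H4).
\end{lemma}

\begin{proof}
Let $u=w-w^*$. Decomposability and the triangle inequality give
\[
g(w)\ge g(w^*_{\mathcal A})+g(u_{\mathcal B^\perp})-g(w^*_{\mathcal A^\perp})-g(u_{\mathcal B})
\ge g(w^*)+g(u)-2g(u_{\mathcal B})-2g(w^*_{\mathcal A^\perp}).
\]
Also $g(w)\ge g(w^*)+g(u)-2g(w^*)$. Since $g^*(\nabla f(w^*))\le\nu/2$, we get
\begin{equation}\label{basic}
F_\nu(w)-F_\nu(w^*)\ge\Delta f(w,w^*)+\tfrac\nu2g(u)-2\nu\Psi\|u\|-2\nu a_*.
\end{equation}
If $g(u)\ge5\Psi\|u\|$, this gives (H1) at once. Otherwise RSC yields $\Delta f(w,w^*)\ge(\frac12-\frac{25}{64})\kappa\|u\|^2\ge\frac\kappa{10}\|u\|^2$. Then (H1) follows from $2\nu\Psi\|u\|\le\frac\kappa{20}\|u\|^2+20\nu^2\Psi^2/\kappa$.

If $e=e_\nu(w)\le400S\nu^2$, then RSC and (H1) give
\[
\tfrac\kappa2\|u\|^2\le2e+100\tau e^2/\nu^2\le(2+4\cdot10^4\tau S)e .
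\]
This implies (H2).

For (H3) put $E=F(w)-F(\hat w)$. Then $E\le e_\lambda(w)\le400S\lambda^2$, and optimality of $\hat w$ gives $E\ge\Delta f(w,\hat w)$. Under \eqref{SE} we are done, because $\hat w$ is $k$-sparse by Lemma \ref{sparse}. In general, \eqref{basic} at $w$ and at $\hat w$ gives
\[
g(w-\hat w)\le g(w-w^*)+g(\hat w-w^*)\le4\Psi\|w-\hat w\|+8\delta_{stat}+2E/\lambda .
\]
Using $(x+y)^2\le\frac32x^2+3y^2$, we get $g^2(w-\hat w)\le24\Psi^2\|w-\hat w\|^2+384\delta_{stat}^2+24E^2/\lambda^2$. RSC now yields
\[
\tfrac\kappa8\|w-\hat w\|^2\le(1+9600\tau S)E+384\tau\delta_{stat}^2,
\]
which implies (H3). Finally, (H4) follows from \eqref{cert} and $\ell\le f$.
\end{proof}

We now fix a stage. Let $\ell^t$ be the averaged minorant after outer step $t$, and let $R_t,D_t$ correspond to the center $z^t$. For $t\ge1$ let $(G_t,r_t)$ be the certificate at $w^t$ described above, and let $(G_0,r_0)$ be any certificate at $w^0$ for $\ell^0$. Put $\alpha=(1-\theta)^2$, $m_t=w^t-w^{t-1}$ and $c_0=1/800$. Then $m_0=0$ and $\alpha m_{t-1}=m_t+r_t$ for $t\ge1$.

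For a comparison point $x\in\{w^*,\hat w\}\cap\Omega'$ and a number $\delta'\ge0$, define
\begin{align*}
E_t&=F_\nu(w^t)-F_\nu(x)+\delta', & y_t&=(1-\theta)m_t+\theta(w^t-x),\\
U_t&=E_t+\tfrac12|y_t|^2, & B_t&=U_t+G_t+\tfrac14|r_t|^2,
\end{align*}
and the potential $C_t=B_t-2c_0(r_t,m_t)$. We say that \emph{growth holds at $t$} if $\theta^2|w^t-x|^2\le E_t$.

\begin{lemma}\label{step}
Suppose growth holds at $t-1$. Then
\begin{gather}
|m_{t-1}|^2\le16U_{t-1},\qquad B_{t-1}\le\tfrac{50}{49}C_{t-1},\label{equiv}\\
f(w^{t-1})+R_t(w^{t-1})-D_t(\ell^{t-1})\le32B_{t-1}.\label{warm}
\end{gather}
If in addition (H4) holds and $w^{t-1},w^t$ are $k$-sparse, then
\begin{equation}\label{contract}
C_t\le(1-\theta/4)C_{t-1}+\theta\delta',\qquad E_t\le C_t+2c_0E_{t-1}.
\end{equation}
\end{lemma}

\begin{proof}
In this proof, $w,m,r,y,E,U,B,G$ without an index refer to time $t-1$. Since $(1-\theta)m=y-\theta(w-x)$, we have $|m|^2\le8|y|^2+8E\le16U$. Hence $|2c_0(r,m)|\le4c_0(|r|^2+U)\le B/50$. This proves \eqref{equiv}.

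Put $u=\alpha m-r$. For $w+d\in\Omega'$, the certificate at $w$ gives
\[
(\ell^{t-1}+R_t)(w+d)\ge f(w)+R_t(w)-G-(u,d)+\tfrac{1-\theta}2|d|^2 .
\]
Minimizing over $d$, we obtain
\begin{equation}\label{warm2}
f(w)+R_t(w)-D_t(\ell^{t-1})\le G+\frac{|u|^2}{2(1-\theta)} .
\end{equation}
As $|u|^2\le32U+2|r|^2$, this proves \eqref{warm}.

Let $\pi=D_t(\ell^t)-D_t(\ell^{t-1})$. The stopping rule gives $0\le AG_t\le c_0\pi$. Strong convexity gives $f(w)+R_t(w)\ge D_t(\ell^t)+\frac{1-\theta}2|m_t|^2$. Combine this with \eqref{warm2}, divide by $1-\theta$, and use $(1-\theta)^{-2}\le1+6\theta$ to get
\[
\pi\le\frac{\pi}{1-\theta}\le2G+\tfrac12|u|^2-\tfrac12|m_t|^2+3\theta|u|^2 .
\]
Expand $\frac12|u|^2$ using $\alpha m=m_t+r_t$, and bound the last term by $96\theta U+3|r|^2$. This gives
\begin{equation}\label{progress}
\pi\le2G+(r_t,m_t)-\alpha(r,m)+\tfrac12|r_t|^2+\tfrac72|r|^2+96\theta U .
\end{equation}

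Apply (H4) at $w^t$ to the points $w$ and $x$, with weights $1-\theta$ and $\theta$. Since $y_t=w^t-(1-\theta)w-\theta x$, we get
\[
E_t\le(1-\theta)E+\theta\delta'+AG_t+(r_t,y_t).
\]
Moreover $y_t+r_t=(1-\theta)y+\theta\cdot\theta(w-x)$. Convexity and growth give $|y_t+r_t|^2\le(1-\theta)|y|^2+\theta E$. Therefore
\[
U_t\le(1-\tfrac\theta2)U+\theta\delta'+AG_t-\tfrac12|r_t|^2 .
\]
Insert this in the definition of $C_t$, and use $(A+1)G_t\le2c_0\pi$ with \eqref{progress}. The terms $(r_t,m_t)$ cancel and the coefficient of $|r_t|^2$ is negative, so
\[
C_t\le(1-\tfrac\theta2+192c_0\theta)U+4c_0G+7c_0|r|^2-2c_0\alpha(r,m)+\theta\delta'.
\]
Replacing $\alpha$ by $1-\theta/4$ changes the right side by at most $4c_0\theta|r||m|\le8c_0\theta U+4c_0|r|^2$. Now $200c_0=\frac14$, $4c_0\le\frac78$ and $11c_0\le\frac7{32}$. The first part of \eqref{contract} follows.

For the second part, $m_t=y_t-\theta(w-x)$ gives $2c_0(r_t,m_t)\le c_0(|r_t|^2+2|y_t|^2+2E)$. Hence $C_t\ge E_t-2c_0E$.
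\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We use Proposition \ref{prop}, whose proof in Section \ref{scproof} relies only on Lemma \ref{selfbound}. We claim that the following holds initially and after each finite stage: $w^*,\hat w\in\Omega'$, and the current point $w\in\Omega'$ is $k$-sparse and has a certificate with
\begin{equation}\label{inv}
e_\nu(w)+G+\tfrac14|r|^2\le6S\nu^2 .
\end{equation}
Initially $(0,0)$ is a certificate at $0$, by the choice of $\lambda_0$. Then (H4) gives $e_{\lambda_0}(0)\le S\lambda_0^2$, so the claim holds.

\textbf{Step 1: start of a stage.} Let $\nu_-$ be the old level and $\nu\in[\nu_-/2,\nu_-]$ the new one. By \eqref{inv} and (H1), $g(w-w^*)\le60S\nu_-$. Since $g(\hat w-w^*)\le10S\lambda$, the new ball still contains $w$, $w^*$ and $\hat w$. On this ball,
\[
(\nu_--\nu)(g(x)-g(w))\le35S\nu_-^2 .
\]
So $(G_0,r_0)=(G+35S\nu_-^2,\,r)$ is a certificate at $w^0=w$ for the new level.

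Take $x=w^*$ and $\delta'=S\nu^2$, so that $E_t=e_\nu(w^t)$. We have
\[
E_0\le e_{\nu_-}(w)+30S\nu_-^2\le144S\nu^2 .
\]
By (H2), growth holds at $0$. Hence $U_0\le\frac32E_0$ and
\begin{equation}\label{start}
C_0\le\tfrac32e_\nu(w^0)+G_0+\tfrac14|r_0|^2\le(9+45+35)S\nu_-^2\le356S\nu^2 .
\end{equation}

\textbf{Step 2: inside a stage.} We show by induction that $w^t$ is $k$-sparse and
\begin{equation}\label{induct}
E_t\le400S\nu^2,\qquad C_t\le\big(4+356(1-\theta/4)^t\big)S\nu^2 .
\end{equation}
Assume this at $t-1$. Growth holds by (H2), and \eqref{equiv} gives $B_{t-1}\le400S\nu^2$. By \eqref{equiv} and \eqref{warm}, the point $w^{t-1}$ meets the requirements on $x$ in Lemma \ref{sparse}, for every affine $\ell'\le f$ with $D_t(\ell')\ge D_t(\ell^{t-1})$. Proposition \ref{prop} therefore applies. The call ends almost surely, and all its iterates are $k$-sparse. Now \eqref{contract} gives \eqref{induct} at $t$.

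For $T=\lceil24/\theta\rceil$ we get $C_T\le(4+356e^{-6})S\nu^2\le5S\nu^2$. Thus $B_T\le6S\nu^2$, which is \eqref{inv}. This proves the claim and part (a).

\textbf{Step 3: the last stage.} Here $\nu=\lambda$, and Step 2 gives $e_\lambda(w^t)\le400S\lambda^2$ for all $t$. Apply Lemma \ref{step} again, now with $x=\hat w$ and $\delta'=\delta$. Growth holds at every $t$ by (H3). Since $E_0\le e_\lambda(w^0)+\delta$, the computation \eqref{start} gives $C_0\le356S\lambda^2+\frac32\delta$. Hence
\[
E_t\le\tfrac{50}{49}C_t\le\tfrac{50}{49}\big(356S\lambda^2(1-\theta/4)^t+4\delta\big).
\]
Together with growth, this proves (b).

\textbf{Step 4: cost.} There are at most $\log_2(\lambda_0/\lambda)$ finite stages. The number of calls to Algorithm \ref{inner} is therefore $N=O(\theta^{-1}\log(2S\lambda_0^2/\epsilon))$, where
\[
\theta^{-1}=O\Big(A+\sqrt{\bar L/(n\bk)}\Big).
\]
Each call costs $O(n\log(2A))$ evaluations in expectation. With $A=1$ this is \eqref{cost}.

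The bound on the cost of a call holds from any state. By Markov's inequality, each successive block of $O(n)$ evaluations therefore completes the current call with conditional probability at least $\frac12$. Comparison with a binomial variable shows that $O(N+\log(1/\eta))$ blocks suffice with probability $1-\eta$.
\end{proof}

\subsection{Strongly convex subproblems}\label{scproof}

\begin{proof}[Proof of Proposition \ref{prop}]
Suppose $D(\ell)\ge D_0$, so that $w=w(\ell)$ is $k$-sparse. Fix $i$ and put
\[
G_i=f_i(w)-\ell_i(w),\qquad \zeta=\nabla f_i(w)-\nabla\ell_i .
\]
If $G_i=0$, then $\ell_i$ is the tangent at $w$ and the update changes nothing. Assume $G_i>0$. For $\beta\in[0,\beta_i]$, let $\ell^\beta\le f$ be the result of the update with weight $\beta$. Put $\varphi(\beta)=D(\ell^\beta)-D(\ell)$ and $d=w(\ell^\beta)-w$. Strong convexity gives
\begin{equation}\label{ascent}
\varphi(\beta)\ge\frac\beta n\big(G_i+\ip\zeta d\big)+\frac{\bar L}{2n}\|d\|^2 .
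\end{equation}
In particular $\varphi(\beta)\ge\beta G_i/n-\beta^2\|\zeta\|^2/(2n\bar L)$, which is positive for small $\beta>0$.

Whenever $\varphi(\beta)\ge0$, the point $w(\ell^\beta)$ is $k$-sparse, so $d$ is $2k$-sparse. Lemma \ref{selfbound} then gives $|\ip\zeta d|\le\sqrt{2L_iG_i}\|d\|$. Since $\beta_iL_i\le\bar L/2$, minimizing \eqref{ascent} over $\|d\|$ yields
\begin{equation}\label{dich}
\varphi(\beta)\ge0\quad\Longrightarrow\quad\varphi(\beta)\ge\frac{\beta G_i}n\Big(1-\frac{\beta L_i}{\bar L}\Big)\ge\frac{\beta G_i}{2n}.
\end{equation}
So $\varphi$ has no zero in $(0,\beta_i]$. It is continuous, because the conjugate of $R$ is finite everywhere, and it is positive for small $\beta>0$. Hence $\varphi(\beta_i)>0$, and \eqref{dich} gives $\varphi(\beta_i)\ge\beta_iG_i/(2n)$.

By induction $D$ never decreases. Its expected increase in one step is at least $\sum_iq_i\beta_iG_i/(2n)=G/(8n)$. The dual error $\Lambda=\min(f+R)-D(\ell)$ satisfies $0\le\Lambda\le G$, which proves the contraction.

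Let $\Lambda_0$ be the dual error at the start of the call. Call an iteration \emph{good} if $G\le c\Lambda_0/2$, and \emph{bad} otherwise. In a good iteration, $D(\ell)-D_0\ge\Lambda_0-G\ge\Lambda_0/2$, so the stopping test succeeds if it is performed. The expected number of good iterations is thus at most $n$.

If $\Lambda_0=0$, the expected increase is zero, so $G=0$ and no iteration is bad. Otherwise consider the process without stopping, from any state of the run. After $t_0=\lceil8n\log(1/c)\rceil$ steps we have $\mathbb E\Lambda\le c\Lambda_0$. The expected gaps from then on sum to at most $8nc\Lambda_0$. By Markov's inequality, the expected number of bad iterations is at most $t_0+16n$. Each iteration uses at most two evaluations in conditional expectation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{glm}]
Lemmas \ref{sparse}--\ref{step} do not use the inequalities involving the $L_i$. It is enough to replace Proposition \ref{prop} in the proof of Theorem \ref{main}. We keep the notation of the preceding proof.

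Suppose $D(\ell)\ge D_0$ and put $v=z-\nabla\ell/\gamma$. The point $w=w(\ell)$ is the soft thresholding of $v$ at some level $\nu'/\gamma$ with $\nu'\ge\nu$. The vector $\xi=\gamma(v-w)$ of Lemma \ref{sparse} has $|\xi_j|=\min\{\gamma|v_j|,\nu'\}>\frac34\nu$ for $j\in J$. If $|J|\ge k$, its sign pattern on $k$ of these coordinates would contradict that lemma. Hence $|J|<k$ and $\sum_l\|x_{l,J}\|^2\le nk$. By \eqref{adaptive}, $\beta_i\le1$ and $\beta_i\|x_{i,J}\|^2\le k$.

The update changes each $\gamma v_j$ by at most $\nu/4$. So the old and new iterates are both supported in $J$. Along such directions $f_i$ has smoothness $\|x_{i,J}\|^2$, and $R$ is $(2k/n)$-strongly convex. The computation in \eqref{ascent} and \eqref{dich}, with $2k$ in place of $\bar L$, shows that $D$ increases by at least $\beta_iG_i/(2n)$.

Lemma \ref{selfbound} along the coordinate axes gives $\|\zeta\|_\infty\le\sqrt{2G_i}\|x_i\|_\infty$. Also $3nq_i\ge1+\|x_i\|_\infty^2/K\ge2\|x_i\|_\infty/\sqrt K$. Therefore
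\[
q_i\beta_iG_i\ge\min\Big\{\frac{G_i}{3n},\ \frac\nu9\sqrt{G_i/K}\Big\}.
\]
The right side is a subadditive function of $G_i$, and $\sum_iG_i=nG$. The expected increase of $D$ is thus at least
\[
\min\Big\{\frac G{6n},\ \frac\nu{18}\sqrt{\frac{G}{nK}}\Big\}.
\]
Step 2 of the proof of Theorem \ref{main} gives $\Lambda_0\le2^{14}S\nu^2$, and $c=1/800$. So a bad iteration increases $D$ in expectation by at least a universal multiple of $\Lambda_0/(n+\sqrt{nKS})$. The total increase is at most $\Lambda_0$. Hence there are $O(n+\sqrt{nKS})$ bad iterations in expectation, and none if $\Lambda_0=0$. Good iterations are counted as before. Multiplying by the number of calls proves the theorem.
\end{proof}

\subsection{Proof for non-convex $F(w)$}

\begin{proof}[Proof of Theorem \ref{nonconvex}]
We verify (H1)--(H4) with $\delta=0$. Steps 1--4 of Section \ref{convexproof} then give the result. Note that $w^*$ is $k$-sparse, since $k\ge S\gamma\ge s$.

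Let $u=w-w^*$. We have $(1-\frac1{2A})\kappa\ge(1-\frac1{2A})(\mu+4\bk)\ge\mu+2\bk$. Also $\tau g^2(u)\le2\tau\rho\,g(u)\le\frac25\nu g(u)$. RSC therefore gives
\[
\Delta f(w,w^*)-\Delta h(w,w^*)\ge\tfrac1{2A}\Delta f(w,w^*)+\bk\|u\|^2-\tfrac25\nu g(u).
\]
By Assumption \ref{ncv} and $g(w)-g(w^*)\ge g(u)-2\sqrt s\|u\|$,
\[
\ip{\nabla f(w^*)-\nabla h(w^*)}u+\nu(g(w)-g(w^*))\ge\tfrac\nu2g(u)-3\nu\sqrt s\|u\|.
\]
Add these inequalities and use $3\nu\sqrt s\|u\|\le\frac\bk2\|u\|^2+S\nu^2$. We get
\[
e_\nu(w)\ge\tfrac1{2A}\Delta f(w,w^*)+\tfrac\nu{10}g(u)+\tfrac\bk2\|u\|^2,
\]
which contains (H1) and (H2).

By RSC, $f$ is strongly convex with modulus $\kappa-4k\tau\ge\mu+\bk$ on every segment joining two $k$-sparse points of $\Omega$. Lemma \ref{sparse} shows that $\hat w$ is $k$-sparse. For $k$-sparse $w$, first order optimality of $\hat w$ gives
\[
F(w)-F(\hat w)\ge\Delta f(w,\hat w)-\Delta h(w,\hat w)\ge\tfrac\bk2\|w-\hat w\|^2 .
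\]
This is (H3).

For (H4), put $\psi(v)=(f+\nu g)(v)-(f+\nu g)(w)-\ip{\nabla h(w)+\gamma r}{v-w}$. Then $\psi(w)=0$, and $\psi\ge-G$ on $\Omega'$ by \eqref{cert}. Strong convexity on the segment $[w,x]$, evaluated at $w+(x-w)/A$, gives
\[
-G\le\frac1A\psi(x)-\frac{\mu+\bk}{2A}\Big(1-\frac1A\Big)\|x-w\|^2=\frac1A\Big(\psi(x)-\frac\mu2\|x-w\|^2\Big).
\]
So $\psi(x)-\Delta h(x,w)\ge-AG$, which is (H4).
\end{proof}

\subsection{Proof of corollaries}

We use the following result \cite[Theorem 1.4]{LMPV}. Let $Z$ be a standard Gaussian $n\times p$ matrix, and let $\mathcal T$ be a subset of the unit ball with Gaussian width $W$. For $u\ge0$, with probability at least $1-e^{-u^2}$,
\begin{equation}\label{dev}
\sup_{v\in\mathcal T}\big|\,\|Zv\|-\sqrt n\|v\|\,\big|\le C'(W+u),
\end{equation}
where $C'$ is universal.

Write the design as $X=Z\Sigma^{1/2}$ and fix $t\in(0,\frac12]$. Take $u=t\sqrt n/(2C')$, $Q=u/\omega$, and
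\[
\mathcal T=\{\Sigma^{1/2}d:\|\Sigma^{1/2}d\|\le1,\ g(d)\le Q\}.
\]
Then $W\le Q\omega=u$. By homogeneity, for all $d$,
\[
\big|\,\|Xd\|/\sqrt n-\|\Sigma^{1/2}d\|\,\big|\le t\max\{\|\Sigma^{1/2}d\|,\ g(d)/Q\}.
\]
Considering the two cases of the maximum, we may take
\[
\kappa=(1-t)^2\sigma_{\min},\qquad \tau=\frac1{2Q^2}=O\Big(\frac{\omega^2}{t^2n}\Big),\qquad M=3\sigma_{\max}+9k\tau .
\]

We may also take $L_i=2k\,g^*(x_i)^2$. The quantity $(\frac1n\sum_ig^*(x_i)^2)^{1/2}$ has mean at most $\omega$. It is an $(\omega/\sqrt n)$-Lipschitz function of $Z$, because $\|\Sigma^{1/2}d\|\le\omega g(d)$. Gaussian concentration gives $\bar L\le8k\omega^2$ with probability at least $1-e^{-n/2}$.

\begin{proof}[Proof of Corollary \ref{gauss}]
The standard subspace pair of $w^*$ has $a_*=0$ and $\Psi^2\le2s$ \cite{NRWY}. Take $t=\frac12$ and $S=40s/\kappa$. Then $\tau S=O(n_0/n)$. For large $c_1$ we have $\kappa\ge64\tau\Psi^2$, and we may take $\bk=\kappa/8$. Moreover
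\begin{equation}\label{fixed}
C_*S(AM+\gamma)\le C''(\chi s+kn_0/n)
\end{equation}
with $C''$ universal. So $k=\lceil2C''\chi s\rceil$ satisfies \eqref{kcond} once $n\ge2C''n_0$. Both $\bar L/(n\bk)$ and $k\tau/\kappa$ are $O(\chi n_0/n)$. This gives the cost, and it gives \eqref{SE} when $n\ge c_1\chi n_0$.

For Lasso, apply \eqref{dev} once more, to the unit vectors $\Sigma^{1/2}d$ with $\|d\|_0\le2k$. They lie in at most $p^{2k}$ subspaces of dimension at most $2k$, so $W=O(\sqrt{k\log p})$. For $n\ge c_1\chi s\log p$ we obtain $\|Xd\|^2/n\ge\sigma_{\min}\|d\|^2/4$ for all such $d$, with probability at least $1-e^{-c_2n}$. This implies \eqref{SE}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{scad}]
Take $t=\varsigma/4$, so that $\kappa-\mu\ge\varsigma\sigma_{\min}/2$. Put $\bk=\varsigma\sigma_{\min}/16$ and $S=5s/\bk$. Then $A\le1+16/\varsigma$, and \eqref{fixed} holds with $C''$ depending on $\varsigma$. Choose $k$ as before. For large $c_1$ we have \eqref{kcond}, $4k\tau\le\varsigma\sigma_{\min}/4$, $\lambda\ge5\tau\rho$ and $\bar L\le n\bk$. Theorem \ref{nonconvex} now gives the claim.
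\end{proof}

\end{document}
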